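# Provable Individually Stable Clustering in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is $\alpha$-IP stable if the average distance from every point to the rest of its cluster is at most $\alpha$ times its average distance to any other cluster. For $n$ points in a metric space and $k$ clusters, known algorithms attain $\alpha=O(1)$ by reading all pairwise distances, or $\alpha=O(\log n)$ in $\tilde O(nk)$ time. We attain $\alpha=O(1)$ in expected $\tilde O(nk)$ time for every $k$. The same algorithm takes only $O(n\log^3 n)$ time for $k\le n^{0.99}$, and $n^{1+o(1)}$ time for $k=o(n)$. We also prove a threshold at $k=n/2$. For $k=\kappa n$ with fixed $\kappa<1/2$, a constant $\alpha$ is attainable in $O(n^{1+\delta})$ time for every $\delta>0$. For $1/2<\kappa<1$, every $\alpha$ requires $\Omega(n^2)$ distance queries.

## 1 Introduction

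Individual preference (IP) stability asks that no point be much closer, on average, to another cluster than to its own. The two averages are the ones compared by the silhouette score [10]. Unlike a bound on the $k$-means cost, the requirement protects every single point, whatever the size of its cluster. This paper studies how fast such a clustering can be found in a general metric space.

**Previous work.** Ahmadi et al. [2] introduced IP stability and showed that it is NP-hard to decide whether an exactly stable clustering exists. Aamand et al. [1] proved that an $O(1)$-IP stable $k$-clustering always exists. Their algorithm is polynomial, but uses all pairwise distances. Mosenzon and Vakilian [9] reduced the time to $\tilde O(nk)$ by local search, at the price of the factor $O(\log n)$.

These results leave two questions open. Is a constant factor possible in $\tilde O(nk)$ time? And is $nk$ a barrier, as it is for constant-factor approximation of metric $k$-median [8]?

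**Novelty.** We answer yes to the first question and no to the second. For $k\le n^{0.99}$ our running time does not grow with $k$, and it is optimal up to logarithmic factors. In this range, finding a stable clustering can be much cheaper than testing a given one, which takes $\Omega(nk)$ queries.

The construction in [1] uses one scale for the whole input, derived from a $k$-center solution. We let the scale vary from point to point. The main ingredient is a 1-Lipschitz scale function that is computed from few distances and supports at least $k$ clusters.

Several tools are borrowed. The ball-and-annulus rule in Step 4 of Algorithm 3, and the idea of merging small sets into exactly $k$ clusters, are from [1]. We also use region growing [3], sampled centers [6, 8], sampling from rings [5], a metric form of the pair cancellation of Boyer and Moore [4], and the switching method [7]. Everything needed from these tools is proved below.

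### 1.1 Paper structure

Section 1.2 defines the problem, and Section 1.3 explains the approach by two examples. Section 2 states the results. Sections 3 and 4 conclude and list what remains open.

The algorithms are given in Appendix A. Appendix B analyzes the scale function, and Appendix C analyzes the partition built from it. Appendix D proves the upper bounds, and Appendix E proves the lower bounds.

### 1.2 Objective

**Notations.** The input is a metric space $(X,d)$ with $|X|=n$, and an integer $2\le k\le n$. A distance query or an arithmetic operation takes unit time. Distances between distinct points lie in $[1,\Delta]$ for a known $\Delta\le 2^{\mathrm{poly}(n)}$. This holds after scaling whenever distances have polynomially many bits.

We write $B(p,r)=\{q\in X: d(p,q)\le r\}$ and $\log=\log_2$. For non-empty $S\subseteq X$, put
$$d(p,S)=\min_{q\in S}d(p,q),\qquad \mathrm{avg}(p,S)=\frac1{|S|}\sum_{q\in S}d(p,q).$$
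For $x>0$, let $\langle x\rangle$ be the largest integer power of two that is at most $x$. A *$k$-clustering* is a partition of $X$ into exactly $k$ non-empty sets, and $C(p)$ denotes the cluster of $p$.

**Definition 1 (IP stability [2, 1]).** A clustering is *$\alpha$-IP stable* if, for every $p$ with $|C(p)|>1$ and every cluster $C'\ne C(p)$,
$$\mathrm{avg}\big(p,C(p)\setminus\{p\}\big)\le\alpha\cdot \mathrm{avg}(p,C').$$

### 1.3 Motivation

Suppose that $X$ consists of $k$ tight groups of equal size, at mutual distance $\Delta$. A good $k$-median solution has to identify the groups. A stable clustering does not. If every cluster mixes several groups evenly, then all the averages in Definition 1 are $\Theta(\Delta)$. The smallest such cluster is a pair of distant points, since
$$\mathrm{avg}(y,\{p,q\})\ge d(p,q)/2\quad\text{for every }y\in X. \tag{1}$$

Mixing fails on imbalanced data. If one tight group contains almost all the points, then some cluster consists almost entirely of that group. Members of the group that were placed in mixed clusters will prefer this cluster.

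We therefore cut out dominant groups and treat them recursively, at their own scales. Most of the other points are put into distant pairs. Each level of the recursion gives up on a small fraction of the points near the cuts. These points are still clustered stably, but we do not rely on them to supply clusters.

## 2 Theoretical results

Our algorithm is randomized. Its output is always correct, and its running time is bounded in expectation.

### 2.1 Main results

The first theorem answers both questions of Section 1. It is proved in Appendix D.

**Theorem 1.** There is an absolute constant $\alpha$ such that, for every $2\le k\le n$, an $\alpha$-IP stable $k$-clustering can be computed in expected time
$$O\big(n\,k^{1/h}\log^3 n\big),\qquad\text{where } h=\max\{1,\lfloor\log(n/k)\rfloor\}.$$
This is always $O(nk\log^3n)$. It is $O(n\log^3 n)$ if $k\le n^{1-\delta}$ for a fixed $\delta>0$, and it is $n^{1+o(1)}$ if $k=o(n)$.

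Theorem 1 is a special case of the following trade-off.

**Theorem 2.** Let $\varepsilon\in[1/n,1/2]$, and let $1\le h\le\log n$ be an integer. Suppose that $h=1$ or $k\le(1-\varepsilon)^{h-1}n/2$. Then Algorithm 4 returns a $k$-clustering in which
$$\operatorname{diam}C(p)\le O\big(\varepsilon^{-1}\log(1/\varepsilon)\big)\cdot\mathrm{avg}(p,C')$$
for every $p\in X$ and every cluster $C'\neq C(p)$. Its expected running time is $O(\varepsilon^{-1}h\,n^{1+1/h}\log^2n)$.

This guarantee implies IP stability with the same factor, since the diameter bounds the average distance within a cluster.

The following lower bounds are proved in Appendix E.

**Theorem 3.** Let $\alpha\ge1$, and consider randomized algorithms that succeed with probability at least $2/3$. The following hold with constants that do not depend on $\alpha$.

1. For $2\le k\le n/2$, finding an $\alpha$-IP stable $k$-clustering takes $\Omega(n)$ queries.
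2. If $\mu:=\min\{2k-n,\,n-k\}\ge2$, then it takes $\Omega(n\mu)$ queries.
3. For $2\le k\le n/2$, distinguishing whether a given $k$-clustering is 1-IP stable or not even $\alpha$-IP stable takes $\Omega(nk)$ queries.

**Corollary 1.** Fix $\kappa\in(0,1)$ and let $k=\lfloor\kappa n\rfloor$. If $\kappa<1/2$, then for every fixed $\delta>0$ an $O_{\kappa,\delta}(1)$-IP stable $k$-clustering can be computed in expected $O(n^{1+\delta})$ time. If $\kappa>1/2$, then every stability factor requires $\Omega(n^2)$ queries.

## 3 Conclusion

Constant-factor IP stability requires neither all pairwise distances nor a comparison of every point with every cluster. Almost linear time suffices for any sublinear number of clusters. For $k=\kappa n$ with $1/2<\kappa<1$, many clusters must be singletons, and quadratic time becomes necessary.

## 4 Future work and limitations

Our constants are large, and the algorithm has not been evaluated experimentally. In Corollary 1, the stability factor grows as $\delta\to0$ or $\kappa\to1/2$. We do not know whether one absolute factor is attainable in $\tilde O(n)$ time for all $k\le n/2$. The deterministic complexity is also open.

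## Appendix A. Algorithms

Given $\varepsilon$ and $h$ as in Theorem 2, put
$$\eta=\frac{\varepsilon}{16},\quad L=\Big\lceil\frac2\eta\ln\frac1\eta\Big\rceil,\quad \gamma=\frac1{100(L+1)},\quad b=\big\lceil4n^{1/h}\ln n\big\rceil,\quad J=\Big\lceil\frac5\eta\ln n\Big\rceil.$$
Then $(1+\eta)^L\ge1/\eta$, $\gamma\le1/200$, and $L=O(J)$.

### A.1 The pivot tree

Every node $v$ of the tree has a set $X_v\subseteq X$, a set $Z_v\subseteq X_v$ of *pivots*, and a set $F_v\subseteq X_v$ of *reserved* points. The root has depth $0$, and its set is $X$. For every $p\in X$, define
$$g_v(p)=\gamma\cdot d(p,Z_v).$$

**Algorithm 1: Build$(v)$.**

1. If $|X_v|\le b$, set $Z_v:=X_v$ and $F_v:=\emptyset$, and return. Otherwise, if $v$ has depth $h-1$, report failure.
2. Let $Z_v$ be the set of $b$ independent uniform samples from $X_v$.
3. Partition $X_v\setminus Z_v$ into *rings*, according to the nearest pivot and the value $\langle g_v(p)\rangle$. Draw $J$ independent uniform samples from every ring. The points drawn are the *probes*.
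4. Set $W:=X_v\setminus Z_v$. For every distinct probe $x$, in increasing order of $g_v(x)$:
   - Put $W_i:=W\cap B(x,10i\,g_v(x))$ for $i=1,\dots,L+1$.
   - Look for $i\le L$ with $W_i\ne\emptyset$ and $|W_{i+1}|\le(1+\eta)|W_i|$.
   - If there is one, create a child $u$ with $X_u:=W_i$, center $x_u:=x$, and radii $r_u:=10i\,g_v(x)$ and $R_u:=10(i+1)g_v(x)$. Remove $W_{i+1}$ from $W$.
5. Set $F_v:=W$, and call Build$(u)$ for every child $u$.

### A.2 The scale function

For a non-root node $u$, let $w\prec u$ range over the siblings created before $u$, and define
$$\varphi_u(p)=\max\Big\{0,\ d(p,x_u)-r_u,\ \max_{w\prec u}\big(R_w-d(p,x_w)\big)\Big\}.$$
This function is 1-Lipschitz and vanishes on $X_u$.

Every $p\in X$ has a *route* that starts at the root. From a node $v$, it *enters* a child $u$ if $\varphi_u(p)<3g_v(p)$. By Lemma 3 there is at most one such child. The route ends when there is none.

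For every node $v$, let $f_v(p)$ be the maximum of $g_v(p)$ and the values $\varphi_u(p)$, over the non-root nodes $u$ on the path from the root to $v$, including $v$. For $\theta>0$, define
$$s(p)=\min_v f_v(p),\qquad s_\theta(p)=\max\{s(p),\theta\},$$
where the minimum is over all nodes. The functions $f_v$, $s$ and $s_\theta$ are 1-Lipschitz. Also, $s(p)=0$ if $p$ is a pivot of some node, and $s(p)\ge\gamma$ otherwise.

Given $\theta$, the *home* of $p$ is the first node $v$ on its route with $f_v(p)\le s_\theta(p)$. It exists by Lemma 3. The *class* $(v,\sigma)$ consists of the points with home $v$ and $\langle s_\theta(p)\rangle=\sigma$. Each of them is within $2\sigma/\gamma$ of $Z_v$.

### A.3 Partition into pieces

The next routine removes pairs at distance more than $t$, until the remaining set has diameter at most $4t$.

**Algorithm 2: Pair$(W,t)$.** While $|W|\ge2$:

1. Draw $a\in W$ uniformly. If $|W\cap B(a,t)|\ge|W|/2$, pair every point of $W\setminus B(a,2t)$ with a distinct point of $W\cap B(a,t)$, remove these pairs, and stop.
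2. Otherwise, draw a uniformly random set of $\lfloor|W|/2\rfloor$ disjoint pairs in $W$. Remove those at distance more than $t$.

For a subset $W$ of a class $(v,\sigma)$, the routine **Match$(W)$** goes over the pivots $z\in Z_v$. For each one, it applies Pair with $t=\sigma/80$ to the points of $W\cap B(z,20\sigma/\gamma)$ that are still unpaired. By Lemma 5, the points left unpaired form tight, well-separated sets, which we call *clumps*.

**Algorithm 3: Pieces$(\theta)$.**

1. In every class, run Match on the reserved points.
2. In every class, run Match on all the points that are still unpaired. Choose a representative $a$ in each resulting clump, and put $\rho_a:=s_\theta(a)/20$.
3. Go over these clumps in non-increasing order of size, and let $a$ be the current representative. If an existing *anchor* $a'$ satisfies $d(a,a')\le3\rho_a+3\rho_{a'}$, *attach* the clump to one such $a'$. Otherwise, make $a$ an anchor.
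4. For every anchor $a$, let $I=B(a,\rho_a)$ and $A=B(a,3\rho_a)\setminus B(a,2\rho_a)$. If $|A|\ge|I|$, the *kernel* $K_a$ consists of $I$ and any $|I|$ points of $A$. Otherwise, $K_a:=B(a,3\rho_a)$.
5. The piece of $a$ consists of $K_a$ and the following points that lie in no kernel: the partners of points of $K_a$, and the points of clumps attached to $a$.
6. Every pair that meets no kernel is a piece. Return the set $\mathcal Q_\theta$ of all pieces.

The kernels are disjoint by Step 3, and the clump of an anchor lies in its kernel by Lemma 5. Hence $\mathcal Q_\theta$ is a partition of $X$.

### A.4 Exactly $k$ clusters

Put $\theta_0=\langle\gamma/600\rangle$ and $\theta_1=\langle160\Delta\rangle$. At $\theta_1$ there is one class, no pair and one clump, so $|\mathcal Q_{\theta_1}|=1$.

**Algorithm 4: Stable-Clustering$(X,k,\varepsilon,h)$.**

1. Build the tree and compute $\mathcal Q_{\theta_0}$. If Build fails or $|\mathcal Q_{\theta_0}|<k$, start again.
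2. Bisect over the powers of two in $[\theta_0,\theta_1]$. Keep a computed partition with at least $k$ pieces at the lower end, and one with fewer than $k$ pieces at the upper end. This yields $\theta$ with $|\mathcal Q_{2\theta}|<k\le|\mathcal Q_\theta|$.
3. Label every piece of $\mathcal Q_\theta$ by a piece of $\mathcal Q_{2\theta}$ that it intersects.
4. Starting from $\mathcal Q_\theta$, merge two sets with the same label until exactly $k$ sets remain. Return them.

The bisection does not need $|\mathcal Q_\theta|$ to be monotone. Step 4 can be completed because there are fewer than $k$ labels.

## Appendix B. Analysis of the scale function

### B.1 Properties of the tree

**Lemma 1.** Let $v$ be a node and $x$ a probe of $v$. Put $B_x=B(x,d(x,Z_v)/10)$.

1. Every $p\in B_x$ satisfies $0.9g_v(x)\le g_v(p)\le1.1g_v(x)$.
2. If $x$ created the child $u$, then $B(x,R_u)\subseteq B_x$, and $g_u(p)\le g_v(p)/4$ for all $p\in B_x$.
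3. $|F_v\cap B(x,10g_v(x))|\le\eta\,|X_v\cap B_x|$.

Moreover, at most $\eta|X_v|$ points of $X_v$ lie outside $Z_v$, $F_v$ and the sets of the children of $v$.

*Proof.* Part 1 is the triangle inequality.

The largest radius in Step 4 of Build is $10(L+1)g_v(x)=d(x,Z_v)/10$. Hence $Z_u\subseteq B(x,R_u)\subseteq B_x$. For $p\in B_x$ this gives $g_u(p)\le0.2g_v(x)\le g_v(p)/4$, which is Part 2.

If $x$ created a child or $W_1=\emptyset$, then the left side of Part 3 is zero. Otherwise $|W_{i+1}|>(1+\eta)|W_i|$ for all $i\le L$, so $|W_1|\le\eta|W_{L+1}|$. Part 3 follows because $W$ only shrinks.

Finally, creating a child $u$ discards at most $\eta|X_u|$ points, and the sets of the children are disjoint. ∎

Call the tree *good* if Build does not fail and the following holds for every ring $G$: each ball $B(a,r)$ with $a\in X$ that contains more than $\eta|G|$ points of $G$ contains a probe drawn from $G$.

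**Lemma 2.** The tree is good with probability at least $1/2$.

*Proof.* Consider a node $v$ that samples pivots, and a point $x\in X_v$. Take the smallest ball around $x$ with more than $|X_v|/n^{1/h}$ points of $X_v$. Conditioned on the earlier choices, this ball misses $Z_v$ with probability at most $\exp(-b/n^{1/h})\le n^{-4}$.

The sets at each depth are disjoint, so there are at most $hn\le n^2$ pairs $(v,x)$. Suppose that none of their balls is missed. The ball $B(x_u,r_u)$ of a child $u$ of $v$ contains no point of $Z_v$, so $|X_u|\le|X_v|/n^{1/h}$. Nodes of depth $h-1$ then have at most $n^{1/h}\le b$ points, and Build does not fail.

Similarly, for a ring $G$ and a point $a\in X$, the smallest ball around $a$ with more than $\eta|G|$ points of $G$ misses the probes of $G$ with probability at most $e^{-\eta J}\le n^{-5}$. There are at most $n^3$ pairs $(G,a)$. The total failure probability is at most $2/n^2\le1/2$. ∎

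### B.2 Routes and homes

**Lemma 3.**

1. If $p$ enters a child $u$ of $v$, then $p\in B(x_u,R_u)$, and $p$ enters no other child of $v$.
2. The minimum that defines $s(p)$ is attained on the route of $p$.
3. If $p\in F_v$, then $s(p)=f_v(p)=g_v(p)$, and $f_w(p)\ge3g_v(p)$ for every node $w\ne v$.

*Proof.* For Part 1, put $g=g_v(x_u)$. We have $d(p,x_u)<r_u+3g_v(p)$ and $\gamma r_u\le g/10$. Since $g_v$ is $\gamma$-Lipschitz,
$$g_v(p)\le1.1g+3\gamma g_v(p),$$
so $g_v(p)\le2g$. Thus $d(p,x_u)<r_u+6g<R_u$.

Suppose that $p$ enters two children $w\prec u$. By definition,
$$\varphi_w(p)+\varphi_u(p)\ge R_w-r_w=10g_v(x_w).$$
But the left side is less than $6g_v(p)\le6.6g_v(x_w)$, by Lemma 1. This proves Part 1.

Next, let $w$ be a node outside the route of $p$. Let $y$ be its last ancestor on the route, and let $u$ be the child of $y$ towards $w$. Since $p$ does not enter $u$, we have $\varphi_u(p)\ge3g_y(p)$. Therefore
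$$f_w(p)\ge\max\{f_y(p),\,3g_y(p)\}. \tag{2}$$
This proves Part 2.

Finally, let $p\in F_v$. All the functions $\varphi_u$ on the path to $v$ vanish at $p$, and $p$ is not a pivot on that path. Hence its route reaches $v$, and $f_v(p)=g_v(p)$. The route ends at $v$ by Part 1, since $p$ lies outside $B(x_u,R_u)$ for every child $u$ of $v$. By Lemma 1, every proper ancestor $y$ of $v$ has $f_y(p)\ge g_y(p)\ge4g_v(p)$. All other nodes are covered by (2). ∎

The next lemma lets us find the neighbors of a point without searching all of $X$.

**Lemma 4.** Fix $\theta>0$.

1. If $d(p,q)\le s_\theta(p)$, then the route of $q$ contains the home of $p$.
2. If $d(p,q)\le\frac12\min\{s_\theta(p),s_\theta(q)\}$, then the homes of $p$ and $q$ are equal, or one is the parent of the other.

*Proof.* Let $v$ be the home of $p$. Every non-root node $u$ on the path to $v$ has $\varphi_u(p)\le s_\theta(p)$. Every proper ancestor $w$ of $v$ has $f_w(p)>s_\theta(p)$. Together these give
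$$g_w(p)>s_\theta(p)\quad\text{for every proper ancestor $w$ of the home of $p$.} \tag{3}$$
Let $u$ be the child of such a $w$ towards $v$. In Part 1 we get
$$\varphi_u(q)\le2s_\theta(p)<2g_w(p)\le3g_w(q),$$
since $g_w(q)\ge(1-\gamma)g_w(p)$. So $q$ follows the path to $v$.

In Part 2, both homes lie on both routes. Suppose that a child $u$ of the home $v$ of $p$ is a proper ancestor of the home of $q$. Lemmas 1 and 3, together with (3) applied to $q$, give
$$g_v(q)\ge4g_u(q)>4s_\theta(q).$$
However, $g_v(q)\le s_\theta(p)+d(p,q)\le s_\theta(q)+2d(p,q)\le2s_\theta(q)$, a contradiction. The other case is symmetric. ∎

## Appendix C. Analysis of Algorithm 3

### C.1 Pairing

**Lemma 5.** Let $W$ be a subset of the class $(v,\sigma)$. Match$(W)$ takes expected $O(b|W|)$ time, and its pairs have distances in $(\sigma/80,\,40\sigma/\gamma]$. The unpaired points form at most $b$ clumps. Each clump has diameter at most $\sigma/20$, and distinct clumps are more than $18\sigma/\gamma$ apart.

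*Proof.* An iteration of Pair on $m\ge2$ points takes $O(m)$ time. If at least half of the choices of $a$ pass the test in Step 1, then the routine stops with probability at least $1/2$.

Otherwise, a uniformly random pair is at distance more than $t$ with probability at least $1/4$. The pairs drawn in Step 2 cover at least $2m/3$ points, so that step removes at least $m/6$ points in expectation.

In both cases, the expected number of points passed to the next iteration is at most $5m/6$. Thus Pair takes expected linear time, and the time bound for Match follows. The bounds on the distances of the pairs are immediate.

Let $p,q$ remain unpaired, with $d(p,q)\le18\sigma/\gamma$. Some $z\in Z_v$ is within $2\sigma/\gamma$ of $p$, so both points took part in the call for $z$. Hence $d(p,q)\le4t=\sigma/20$. It follows that being within $\sigma/20$ is an equivalence relation on the unpaired points. Its classes are the clumps, and they have the stated separation. Unpaired points with the same nearest pivot are in the same clump, so there are at most $b$ clumps. ∎

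### C.2 Geometry of the pieces

The following lemma holds for all outcomes of the random choices.

**Lemma 6.** Every piece $P\in\mathcal Q_\theta$ satisfies:

1. $s_\theta(q)\le9s_\theta(p)$ for all $p,q\in P$;
2. $\operatorname{diam}P\le300\,s_\theta(p)/\gamma$ for all $p\in P$;
3. $\mathrm{avg}(y,P)\ge s_\theta(y)/1201$ for all $y\in X\setminus P$.

*Proof.* Averaging the Lipschitz inequality over $P$ gives
$$s_\theta(y)\le\max_{p\in P}s_\theta(p)+\mathrm{avg}(y,P). \tag{4}$$

Suppose first that $P$ is a pair from a class $(v,\sigma)$. Both of its scales lie in $[\sigma,2\sigma)$, and its diameter is at most $40\sigma/\gamma$. By (1), $\mathrm{avg}(y,P)\ge\sigma/160$. Together with (4), this proves all three parts.

Now let $P$ be the piece of an anchor $a$, and put $S=s_\theta(a)$.

**Attached clumps.** Let $a'$ represent a clump attached to $a$. Step 3 and the Lipschitz property give
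$$d(a,a')\le\tfrac3{20}\big(2\min\{S,s_\theta(a')\}+d(a,a')\big),$$
and hence
$$d(a,a')<\tfrac12\min\{S,s_\theta(a')\}. \tag{5}$$
Thus $s_\theta(a')\in(S/2,3S/2)$, which leaves at most three values for $\langle s_\theta(a')\rangle$. By Lemma 4, the home of $a'$ is one of three consecutive nodes on the route of $a$.

Each of these nine classes has at most one representative within $S/2$ of $a$, by the separation in Lemma 5. One of these representatives is $a$ itself, so at most eight clumps are attached to $a$.

None of them is larger than the clump of $a$, which lies in $K_a$. The points of $K_a$ have at most $|K_a|$ partners. Therefore
$$|P|\le10|K_a|. \tag{6}$$

**Scales and diameter.** Points of $K_a$ are within $0.15S$ of $a$. Points of attached clumps are within $S/2+3S/40$ of $a$. A partner of a point $p\in K_a$ is in the class of $p$, and is within $40s_\theta(p)/\gamma$ of $p$.

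Consequently, every point of $P$ has scale in $[S/3,3S]$ and lies within $50S/\gamma$ of $a$. Parts 1 and 2 follow.

**Average distance.** Let $y\notin P$. If $|A|\ge|I|$ in Step 4, then $K_a$ splits into pairs at distance more than $\rho_a$, and (1) applies. Otherwise $d(y,a)>3\rho_a$, while at least half of $K_a$ lies in $B(a,2\rho_a)$.

In both cases $\mathrm{avg}(y,K_a)\ge\rho_a/2=S/40$. By (6), $\mathrm{avg}(y,P)\ge S/400$. Now (4) gives $s_\theta(y)\le3S+\mathrm{avg}(y,P)\le1201\,\mathrm{avg}(y,P)$. ∎

### C.3 Number of pieces

We first show that well-separated small balls contain few reserved points.

**Lemma 7.** Suppose that the tree is good, and fix a node $v$. Let $Y\subseteq X$ be a set in which every $a$ is labeled by a power of two $\sigma_a$. Suppose that distinct points with the same label $\sigma$ are more than $18\sigma/\gamma$ apart. Put
$$N(a)=\{p\in X_v:\ d(p,a)\le\sigma_a/2,\ \ \sigma_a/2\le g_v(p)<4\sigma_a\}.$$
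Then $\sum_{a\in Y}|F_v\cap N(a)|\le5\eta|X_v|$.

*Proof.* Define the larger sets
$$V(a)=\{p\in X_v:\ d(p,a)\le9\sigma_a/\gamma,\ \ \sigma_a/4\le g_v(p)<8\sigma_a\}.$$
A point satisfies the second condition for at most five labels. For each label, it satisfies the first condition for at most one $a$. So $\sum_a|V(a)|\le5|X_v|$, and it suffices to prove that $|F_v\cap N(a)|\le\eta|V(a)|$.

Suppose that $N(a)$ contains a probe $x$ of $v$. Then $N(a)\subseteq B(x,10g_v(x))$. The ball $B_x$ has radius less than $0.4\sigma_a/\gamma$, so $X_v\cap B_x\subseteq V(a)$ by Part 1 of Lemma 1. Part 3 of that lemma gives the claim.

Suppose instead that $N(a)$ contains no probe of $v$. Let $G$ be a ring of $v$ that meets $N(a)$. Since $\sigma_a$ is a power of two, all of $G$ satisfies $\sigma_a/2\le g_v<4\sigma_a$. Hence $G\cap N(a)=G\cap B(a,\sigma_a/2)$, and goodness gives $|G\cap N(a)|\le\eta|G|$.

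Also $\operatorname{diam}G\le8\sigma_a/\gamma$, so $G\subseteq V(a)$. Summing over these disjoint rings gives the claim. ∎

**Lemma 8.** If the tree is good, then $|\mathcal Q_{\theta_0}|\ge(1-\varepsilon)^{h-1}n/2$. If $h=1$, then $|\mathcal Q_{\theta_0}|=n$.

*Proof.* By Lemma 6, the piece of a pivot has diameter at most $300\theta_0/\gamma<1$, so it is a singleton. If $h=1$, then $b\ge n$ and every point is a pivot. This proves the second claim.

Every non-pivot $p$ has $s_{\theta_0}(p)=s(p)$. Fix a node $v$. By Lemma 3, each $p\in F_v$ has home $v$ and scale $g_v(p)$. Such a point ends in a two-point piece unless it is left unpaired in Step 1 of Algorithm 3, or its pair meets a kernel. We bound these two losses.

**Points left unpaired in Step 1.** Choose one point from every Step 1 clump of every class $(v,\sigma)$, and label it $\sigma$. By Lemma 5, these points satisfy the assumption of Lemma 7, and each clump lies in the corresponding set $N(a)$. So at most $5\eta|X_v|$ points of $F_v$ are left unpaired.

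**Pairs that meet a kernel.** Let $Y$ be the set of anchors whose kernels meet $F_v$, with labels $\sigma_a=\langle s_{\theta_0}(a)\rangle$. Let $p\in F_v\cap K_a$. Then
$$d(p,a)\le0.15\,s_{\theta_0}(a),\qquad 0.85\,s_{\theta_0}(a)\le g_v(p)\le1.15\,s_{\theta_0}(a).$$
Hence $p\in N(a)$ and $d(p,a)<g_v(p)$.

By Part 3 of Lemma 3 and the Lipschitz property, $s(a)>0$ and $f_v(a)<2g_v(p)<f_w(a)$ for all $w\ne v$. So the home of $a$ is $v$. Anchors in $Y$ with the same label therefore represent distinct clumps of one class, and Lemma 7 applies. At most $5\eta|X_v|$ points of $F_v$ lie in kernels, and their pairs contain at most $10\eta|X_v|$ points.

**Induction.** Let $m_v$ be the number of points of $X_v$ that lie in pieces of size at most two. With $u$ ranging over the children of $v$, we have shown that
$$m_v\ge|Z_v|+\max\{0,\,|F_v|-15\eta|X_v|\}+\sum_u m_u.$$
If every $m_u$ is replaced by $|X_u|$, then Lemma 1 shows that the right side is at least $(1-16\eta)|X_v|=(1-\varepsilon)|X_v|$.

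Nodes of depth $h-1$ contain only pivots, so they have $m_v=|X_v|$. Since all the terms above are non-negative, induction gives $m_v\ge(1-\varepsilon)^{h-1-j}|X_v|$ for every node of depth $j$. The number of pieces is at least half of this quantity at the root. ∎

## Appendix D. Proofs of the upper bounds

### D.1 Proof of Theorem 2

By Lemmas 2 and 8, each attempt in Step 1 of Algorithm 4 succeeds with probability at least $1/2$. After a successful attempt, the algorithm returns exactly $k$ non-empty clusters.

**Stability.** Let $\theta$ be the value found in Step 2, and fix $p\in X$. A cluster $C'\ne C(p)$ is a disjoint union of pieces of $\mathcal Q_\theta$ that do not contain $p$. By Lemma 6,
$$\mathrm{avg}(p,C')\ge s_\theta(p)/1201. \tag{7}$$

Let $q\in C(p)$. The pieces of $p$ and $q$ have the same label $P\in\mathcal Q_{2\theta}$, so they meet $P$ in points $p'$ and $q'$, respectively. Lemma 6 and $s_\theta\le s_{2\theta}\le2s_\theta$ give
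$$s_{2\theta}(p')\le18s_\theta(p),\qquad s_\theta(q')\le9s_{2\theta}(p')\le162s_\theta(p).$$
Applying the diameter bound to the three pieces yields
$$d(p,q)\le d(p,p')+d(p',q')+d(q',q)\le\frac{300}\gamma(1+18+162)\,s_\theta(p).$$
Together with (7), this gives $\operatorname{diam}C(p)\le O(1/\gamma)\cdot\mathrm{avg}(p,C')$. Finally, $1/\gamma=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Running time.** Every point belongs to at most $h$ sets $X_v$, and every route has at most $h$ nodes. At a node $v$, computing $g_v(p)$ takes $O(b)$ time. For each value of $\langle g_v\rangle$ there are at most $bJ$ probes.

By Lemma 1, a point $p$ can lie in $B_x$ only if $g_v(p)$ and $g_v(x)$ are within a factor of two. So Step 4 of Build compares each point with $O(bJ)$ probes. It also spends $O(L)=O(J)$ time on each of at most $|X_v|$ distinct probes.

To route a point $p$ at $v$, it likewise suffices to examine $O(bJ)$ children. For every other child $w$ we have $p\notin B(x_w,R_w)$. Thus $p$ does not enter $w$, and the term $R_w-d(p,x_w)$ is negative. One pass over the relevant children, with a running maximum, evaluates their functions $\varphi_u$.

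Including sorting, the tree, the routes and the values $f_v$ along the routes take $O(hnbJ)$ time.

In a call to Pieces, all the calls to Match take expected $O(nb)$ time. By (5), Steps 3 and 4 need only the ball $B(a,s_\theta(a)/2)$ of each representative $a$. By Lemma 4, this ball is found by scanning the points whose routes contain the home of $a$ and whose scales are within a factor of two of $s_\theta(a)$.

Each class has at most $b$ representatives, so each point is scanned $O(hb)$ times. A call to Pieces therefore takes expected $O(hnb)$ time.

The bisection makes $O(\log\log(\theta_1/\theta_0))=O(\log n)$ such calls. The total expected time is
$$O\big(hnb(J+\log n)\big)=O\big(\varepsilon^{-1}h\,n^{1+1/h}\log^2n\big).\qquad∎$$

### D.2 Proof of Theorem 1 and Corollary 1

Apply Theorem 2 with $\varepsilon=1/2$ and $h=\max\{1,\lfloor\log(n/k)\rfloor\}$. Either $h=1$ or $k\le2^{-h}n$, so its assumption holds. Since $n<2^{h+1}k$, we have $n^{1/h}\le4k^{1/h}$. This gives the stated running time.

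If $k\le n^{1-\delta}$, then $h\ge\frac\delta2\log n$, so $k^{1/h}\le2^{2/\delta}$. If $k=o(n)$, then $h\to\infty$, so $k^{1/h}=n^{o(1)}$. This proves Theorem 1.

For Corollary 1 with $\kappa<1/2$, take $h=\lceil2/\delta\rceil$ and $\varepsilon=\min\{1/2,(1-2\kappa)/h\}$. Then $(1-\varepsilon)^{h-1}\ge2\kappa$, and Theorem 2 applies for all large $n$. The case $\kappa>1/2$ is Part 2 of Theorem 3. ∎

## Appendix E. Proof of Theorem 3

Put $\Delta=2\alpha n$ and assume that $n\ge100$. In Parts 1 and 2 we give a distribution on inputs. By averaging over the random choices of the algorithm, it suffices to consider deterministic algorithms.

**Part 1.** Choose a point uniformly at random and place it at distance $\Delta$ from all the others. All remaining distances are $1$.

This point must be a singleton. Otherwise, another member of its cluster has average distance at least $\Delta/n>\alpha$ to its own cluster, and average distance $1$ to any other.

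Consider the execution in which all $q$ queries are answered by $1$. It touches at most $2q$ points and outputs at most $k\le n/2$ singletons. The success probability is therefore at most $2q/n+1/2$, which forces $q\ge n/12$.

**Part 2.** Draw a uniformly random perfect matching $M$ on $X$, leaving out one fixed point if $n$ is odd. Matched points are at distance $1$, and all other distances are $\Delta$. This is a metric.

Let $S$ be the set of singletons of an $\alpha$-IP stable $k$-clustering. No edge of $M$ leaves $S$. Indeed, its endpoint outside $S$ would have average distance $\Delta$ to its own cluster and distance $1$ to a singleton. Also $|S|\ge2k-n\ge\mu$ and $|X\setminus S|\ge n-k\ge\mu$.

Consider an algorithm with at most $q=n\mu/2000$ queries. An edge of $M$ is *exposed* when it is queried. We also expose it, at no cost, once one of its endpoints has taken part in at least $n/20$ queries. Stop the experiment if more than $\mu/8$ edges are exposed.

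Before it stops, let $U$ be the set of endpoints of unexposed edges, and let $H$ be the graph of queried pairs within $U$. Then $|U|\ge n/2$, and $H$ has maximum degree at most $n/10$. Conditioned on the history, the restriction of $M$ to $U$ is uniform among the perfect matchings that avoid $H$.

Fix $u,v\in U$. Given such a matching that contains $uv$, choose $x\in U\setminus\{u,v\}$ with mate $y$ so that $ux,vy\notin H$. There are at least $|U|-2-n/5\ge n/4$ choices. Replacing $uv,xy$ by $ux,vy$ gives another admissible matching, from which the original matching and $x$ can be recovered. Hence $uv\in M$ has conditional probability at most $4/n$.

Queries thus expose at most $4q/n$ edges in expectation, and the free rule exposes at most $40q/n$. By Markov's inequality, the experiment is stopped with probability at most $352q/(n\mu)<0.18$.

Suppose that it is not stopped, and let $S$ be the set of singletons of the output. Both $U\cap S$ and $U\setminus S$ have at least $\mu-1-\mu/4>0$ points. Let $A$ be the smaller of the two, and fix $u\in A$.

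Take an admissible matching with no edge leaving $A$, and let $v$ be the mate of $u$. Perform the same replacement with $x\in U\setminus A$. There are at least $|U|/2-n/5\ge n/20$ choices. The result has exactly two edges leaving $A$, so the original matching and $x$ can again be recovered.

The conditional probability that no edge leaves $A$ is therefore at most $20/n$. The algorithm succeeds with probability at most $0.18+20/n<2/3$.

**Part 3.** Take the clustering with $k-1$ singletons and one cluster of size $n-k+1$. If all distances equal $\Delta$, it is 1-IP stable. Changing one distance between a singleton and the large cluster to $1$ gives a metric in which it is not $\alpha$-IP stable.

Choose the changed pair uniformly among the $(k-1)(n-k+1)$ candidates. An algorithm with $q$ queries behaves differently on the two inputs with probability at most $q/\big((k-1)(n-k+1)\big)$. This probability must be at least $1/3$, so $q=\Omega(nk)$. ∎
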